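# RANDOM APPROXIMATIONS TO MEAN INTEGRATED SQUARE ERROR FOR BOUNDED CURVE ESTIMATORS DEFINED BY MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Marron and Härdle showed that Average Square Error (ASE) and Integrated Square Error (ISE) approximate Mean Integrated Square Error (MISE) for linear curve estimators and their ratios. Here these approximations are established for nonlinear estimators. The estimators minimize a Lipschitz, strongly convex contrast plus an arbitrary convex penalty over a uniformly bounded convex set of curves. No smoothness is assumed, and in regression the design distribution is arbitrary.

For contrasts acting pointwise, the three measures are asymptotically equivalent whenever MISE is large compared with both $1/n$ and the mean square influence of an observation on its own fitted value. No entropy condition is needed, and for monotone estimators the requirement reduces to $n\,\mathrm{MISE}\to\infty$. For general contrasts, a covering number condition gives equivalence almost surely and uniformly over polynomially many smoothing parameters. Under such a condition, least squares with bounded errors does not even need convexity, apart from a set of noise levels of vanishing measure.

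## 1. Introduction

Suppose that a curve $g$ is estimated by $\hat g$ from independent observations $X_1,\dots,X_n$ with common distribution $F$. The curve may be a density (D), a hazard function (H) or a regression function (R). In case R an observation is $X=(X',Y)$, and curves depend only on the covariate $X'$. Write

$$\|v\|^2=\int v^2\,dF,\qquad \|v\|_n^2=n^{-1}\sum_{i=1}^n v(X_i)^2 ,$$

and consider

$$\mathrm{ISE}=\|\hat g-g\|^2,\qquad \mathrm{ASE}=\|\hat g-g\|_n^2,\qquad \mathrm{MISE}=E(\mathrm{ISE}).$$

Simulation studies since Wegman (1972), and much of the theory of smoothing parameter selection, rely on the relations

$$\mathrm{ASE}/\mathrm{MISE}\to1,\qquad \mathrm{ISE}/\mathrm{MISE}\to1 . \tag{1.1}$$

Steele (1978) showed that they can fail. Hall (1982) proved them for kernel density estimators. Marron and Härdle (1986) proved them for delta sequence estimators and their ratios in the settings D, H and R.

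Those proofs expand the error as a polynomial in the empirical distribution. No such expansion is available for shape restricted estimators, total variation and lasso estimators, or nonparametric maximum likelihood. Yet these are compared and tuned by the same measures.

Some results for nonlinear estimators are known. For fixed design and Gaussian errors, Chatterjee (2014) proved that the ASE of least squares under a convex constraint is concentrated. Van de Geer and Wainwright (2017) and Bellec and Tsybakov (2017) sharpened this and allowed convex penalties. For random samples, van de Geer and Wainwright treat the sum of excess risk and penalty, under growth and curvature conditions on the expected supremum of a local empirical process. Related work includes Boucheron and Massart (2011), Saumard (2017), and Kur, Putterman and Rakhlin (2023). Durot (2007) gives a central limit theorem for the ISE of monotone estimators when the curve is smooth and strictly monotone.

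This paper proves (1.1) for a general class of bounded minimization estimators, by inequalities whose constants depend on neither the distribution nor the penalty. For contrasts acting pointwise, including least squares and the usual likelihoods, it is shown that (1.1) can fail in only two ways. Either the error is of parametric size, or the effect of an observation on its own fitted value is not negligible relative to the error.

The estimators are defined in Section 2. The theorems for convex problems are in Section 3, and nonconvex least squares is treated in Section 4. Applications and counterexamples are given in Section 5, and proofs in Sections 6 and 7.

## 2. Convex Contrast Estimators

Let $\mathcal U$ be a convex set of measurable functions on the sample space, and let $\mathrm{pen}:\mathcal U\to\mathbb R$ be convex. Consider a minimizer $\hat g$ over $\mathcal U$ of

$$L(u)=\sum_{i=1}^n\rho(u,X_i)+\mathrm{pen}(u). \tag{2.1}$$

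Assume that for some $b>0$, all $x$ and all $u,v\in\mathcal U\cup\{g\}$,

$$|u(x)-g(x)|\le b, \tag{2.2}$$

$$|\rho(u,x)-\rho(v,x)|\le b\,\big(|u(x)-v(x)|+\|u-v\|\big). \tag{2.3}$$

Then $\hat g$ is called a *convex contrast estimator* if it has one of the following types.

- *Type A:* for every $x$, the map $u\mapsto\rho(u,x)-[u(x)-g(x)]^2$ is convex on $\mathcal U$.
- *Type I:* for every $x$, the map $u\mapsto\rho(u,x)-\|u-g\|^2$ is convex on $\mathcal U$.

The estimator is called *pointwise* if it has type A and (2.3) holds without the term $\|u-v\|$.

The curve $g$ need not belong to $\mathcal U$. All of $F,g,\mathcal U,\rho,\mathrm{pen}$ and $b$ may depend on $n$. Minimizers are assumed to exist and to be chosen measurably and symmetrically in the observations, but they need not be unique. Suprema and infima over $\mathcal U$ are assumed measurable. A weight function bounded away from $0$ and $\infty$ can be included by multiplying all curves by its square root and rescaling $L$.

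In the following examples $B\ge1$ is fixed and the convex penalty is arbitrary.

**R-1 least squares estimators.** If $|Y|$, $|g|$ and $|u|$ are at most $B$, take $\rho(u,x)=[y-u(x')]^2$. This is pointwise, with $b=4B$. It covers bounded versions of isotonic, convex, additive, spline, total variation and lasso regression.

**R-2 logistic estimators.** If $Y\in\{0,1\}$ and the log odds $g$ and $u$ lie in $[-B,B]$, a suitable multiple of $\log(1+e^{u(x')})-yu(x')$ is pointwise.

**D-1 maximum likelihood estimators.** If $g$ and the members of $\mathcal U$ are densities with values in $[1/B,B]$ on a common support, take $\rho(u,x)=-2B^2\log u(x)$. This is pointwise. It covers mixtures and monotone densities within these bounds.

**D-2 projection and log density estimators.** Let the true density be as in D-1, and let $|u|\le B$. Suitable multiples of $\int u^2-2u(x)$ and $\int e^u-u(x)$ have type I, where the integrals are over the support. They estimate the density and its logarithm, respectively. The second covers log-concave maximum likelihood with bounded log densities.

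**H-1 hazard estimators.** Let $X\ge0$. Suppose the hazard $g$ and the members of $\mathcal U$ have values in $[1/B,B]$ on $[0,t_0]$, and set them to zero elsewhere. The contrast

$$\rho(u,x)=2B^2\Big[\int_0^{x}u(t)\,dt-1_{\{x\le t_0\}}\log u(x)\Big]$$

has type A. Condition (2.3) holds because the density of $X$ is at least $B^{-1}e^{-Bt_0}$ on $[0,t_0]$.

## 3. Approximation Theorems for Convex Contrast Estimators

In this section $C$ denotes a universal constant, and $C_q$ a constant depending only on $q$. The first theorem needs no assumptions beyond those of Section 2.

**Theorem 1.** *For a convex contrast estimator, let $R=\mathrm{ASE}$ in type A and $R=\mathrm{ISE}$ in type I. For $q\ge1$ put $M_q=\|\mathrm{ASE}+\mathrm{ISE}\|_{L^q}$. Then*

$$\|R-ER\|_{L^q}\le C_q\,(b^2/n)^{1/4}\,(M_q+b^2/n)^{3/4}.$$

The exponent $1/4$ is best possible; see Section 5.

To connect ASE with ISE, let $\hat g_{n+1}$ be computed from $n+1$ observations, with the same $\mathcal U$, $\rho$ and penalty. Define the *self-influence* $\Delta$, and a quantity $\omega$, by

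$$\Delta^2=E[\hat g_{n+1}(X_{n+1})-\hat g(X_{n+1})]^2,\qquad \omega=\Delta+bn^{-1/2}.$$

Thus $\Delta^2$ is the mean square difference between a fitted value and its leave-one-out version. It plays the part of the diagonal term $T_7$ of Marron and Härdle (1986).

**Theorem 2.** *For every pointwise convex contrast estimator,*

$$E|\mathrm{ASE}-\mathrm{ISE}|\le C\omega\,(\mathrm{MISE}^{1/2}+\omega). \tag{3.1}$$

*If $\omega^2\le \mathrm{MISE}$, then*

$$E\Big|\frac{\mathrm{ASE}}{\mathrm{MISE}}-1\Big|+E\Big|\frac{\mathrm{ISE}}{\mathrm{MISE}}-1\Big|
\le C\Big[\Big(\frac{\Delta^2}{\mathrm{MISE}}\Big)^{1/2}+\Big(\frac{b^2}{n\,\mathrm{MISE}}\Big)^{1/4}\Big]. \tag{3.2}$$

*In particular, (1.1) holds in mean whenever $\Delta^2+b^2/n=o(\mathrm{MISE})$.*

The exponent improves to $1/2$ if the self-influence stays small when the contrast is tilted. For $0\le s\le1$, let $\hat g^s$ be the estimator with contrast $\rho(u,x)+s[u(x)-g(x)]^2$. Let $\Delta_*$ be the supremum of the self-influences of these estimators, and put $\omega_*=\Delta_*+bn^{-1/2}$.

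**Theorem 3.** *For every pointwise convex contrast estimator whose tilted versions exist,*

$$E|\mathrm{ASE}-\mathrm{MISE}|+E|\mathrm{ISE}-\mathrm{MISE}|\le C\omega_*(\mathrm{MISE}^{1/2}+\omega_*).$$

The next theorem covers both types and gives all moments. Let $\mathcal N(r)$ be the number of sup norm balls of radius $r$ needed to cover $\{(u(x_1),\dots,u(x_{2n})):u\in\mathcal U\}$, maximized over $x_1,\dots,x_{2n}$. Define

$$J=bn^{-1/2}+\inf_{0<\alpha\le b}\Big\{\alpha+n^{-1/2}\int_\alpha^b[\log\mathcal N(r)]^{1/2}dr\Big\}. \tag{3.3}$$

The quantity compared with MISE is $J^2$, which for many classes is within logarithmic factors of $1/n$.

**Theorem 4.** *For every convex contrast estimator with $J^2\le\mathrm{MISE}$, and every $q\ge1$,*

$$\Big\|\frac{\mathrm{ASE}}{\mathrm{MISE}}-1\Big\|_{L^q}+\Big\|\frac{\mathrm{ISE}}{\mathrm{MISE}}-1\Big\|_{L^q}
\le C_q\Big[\Big(\frac{J^2}{\mathrm{MISE}}\Big)^{1/2}+\Big(\frac{b^2}{n\,\mathrm{MISE}}\Big)^{1/4}\Big].$$

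**Corollary 1.** *Let $\hat g_\lambda$, $\lambda\in\Lambda_n$, be convex contrast estimators. Suppose that for some $c,\epsilon>0$ and all large $n$, $\#(\Lambda_n)\le n^c$ and $\mathrm{MISE}(\lambda)\ge n^\epsilon J(\lambda)^2$ on $\Lambda_n$. Then*

$$\lim_{n\to\infty}\ \sup_{\lambda\in\Lambda_n}\left(\Big|\frac{\mathrm{ASE}(\lambda)}{\mathrm{MISE}(\lambda)}-1\Big|+\Big|\frac{\mathrm{ISE}(\lambda)}{\mathrm{MISE}(\lambda)}-1\Big|\right)=0\qquad a.s.$$

Under these conditions, a data-based choice of $\lambda$ that is asymptotically optimal for one of the three measures is asymptotically optimal for all three.

**Remark.** Suppose another family of estimators agrees with $\{\hat g_\lambda\}$ outside events whose probabilities are summable in $n$. Corollary 1 then holds for its ASE and ISE, with the MISE of $\hat g_\lambda$ in the denominators. For example, responses with all moments finite may be clipped at a small power of $n$.

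## 4. An Approximation Theorem for Nonconvex Least Squares

Without convexity, a minimizer can jump between distant curves. It turns out that this affects (1.1) only at exceptional noise levels.

Let $Y_i=g(X_i')+\sigma\zeta_i$, where the pairs $(X_i',\zeta_i)$ are independent and identically distributed and $|\zeta_i|\le1$. Let $\mathcal U$ be *any* set of curves satisfying (2.2), and let pen be *any* real function on $\mathcal U$. For each $\sigma>0$, suppose that $\hat g_\sigma$ minimizes

$$\sum_{i=1}^n[Y_i-u(X_i')]^2+\sigma\,\mathrm{pen}(u).$$

**Theorem 5.** *Given $b$ and $0<\sigma_0<\sigma_1$, there is a constant $C'=C'(b,\sigma_0,\sigma_1)$ with the following property. For every $n$ and $K\ge1$, there is a set $\Sigma$ of Lebesgue measure at most $C'K^{-1/8}$ such that*

$$E\Big|\frac{\mathrm{ASE}(\sigma)}{\mathrm{MISE}(\sigma)}-1\Big|+E\Big|\frac{\mathrm{ISE}(\sigma)}{\mathrm{MISE}(\sigma)}-1\Big|\le C'K^{-1/8}$$

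*for all $\sigma\in[\sigma_0,\sigma_1]\setminus\Sigma$ satisfying $\mathrm{MISE}(\sigma)\ge KJ^2$.*

## 5. Examples

**Monotone estimators.** Here the self-influence is always of parametric size.

**Lemma 1.** *Consider a pointwise convex contrast estimator. Suppose all members of $\mathcal U$ are bounded in absolute value by $b$ and are nondecreasing functions of one real variable $t(x)$. Then $\Delta^2\le Cb^2/n$, with $C$ universal.*

The proof is in Section 7. If $\mathcal U$ is closed and the penalty is lower semicontinuous under pointwise convergence, the tilted minimizers exist by Helly's theorem. They are pointwise with $3b$ in place of $b$, so Lemma 1 also bounds $\Delta_*$. Theorem 3 then gives the following.

**Corollary 2.** *Under the assumptions of Lemma 1 and these closure assumptions,*

$$E|\mathrm{ASE}-\mathrm{MISE}|+E|\mathrm{ISE}-\mathrm{MISE}|\le C\big[b(\mathrm{MISE}/n)^{1/2}+b^2/n\big].$$

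In particular, isotonic regression with bounded responses satisfies (1.1) as soon as $n\,\mathrm{MISE}\to\infty$. This holds for every design and every regression function, which may have jumps or flat pieces and need not be monotone. When MISE has order $n^{-2/3}$, the relative error is $O(n^{-1/6})$. That is the order in the central limit theorem of Durot (2007).

**Hölder classes.** Let $b$ be fixed, and let $\mathcal U$ lie in a fixed Hölder ball of smoothness $\beta>0$ on $[0,1]^d$. Then $\log\mathcal N(r)=O(r^{-d/\beta})$ by Kolmogorov and Tikhomirov (1961), so

$$J^2=O(n^{-2\beta/d}+n^{-1}\log^2n).$$

For every $\beta$ and $d$, this is smaller by a power of $n$ than the usual rate $n^{-2\beta/(2\beta+d)}$.

**Lasso, reproducing kernel and total variation classes.** Again let $b$ be fixed. Suppose $\mathcal U$ consists of combinations of $p$ functions bounded by one, with coefficients in a fixed $\ell_1$ ball. By Zhang (2002),

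$$\log\mathcal N(r)=O\big(r^{-2}\log(2p)\log(2+n/r)\big).$$

Hence $J^2=O(n^{-1}\log(2p)\log^3n)$, with no condition on the correlations among the $p$ functions. The same bounds without $\log(2p)$ hold in a fixed ball of a reproducing kernel Hilbert space with bounded kernel.

For univariate curves of uniformly bounded variation, approximation by step functions gives $\log\mathcal N(r)=O(r^{-1}\log(2+n/r))$. Hence $J^2=O(n^{-1}\log n)$.

In these three cases, with $p$ at most a power of $n$, Corollary 1 requires only that $\mathrm{MISE}(\lambda)\ge n^{\epsilon-1}$ for some $\epsilon>0$. The assumptions of Marron and Härdle (1986) imply the same lower bound. Theorem 5 applies to arbitrary subsets of these classes, such as those with a limited number of jumps or nonzero coefficients.

**Errors of parametric size.** Let $Y=\pm1$ with equal probabilities, let $g=0$, and fit a constant in $[-1,1]$ by least squares. Then $\mathrm{MISE}=1/n$ and $\mathrm{ISE}/\mathrm{MISE}$ tends in law to $\chi_1^2$, although $\Delta^2=O(n^{-2})$. So the second term in (3.2) cannot be omitted.

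**The exponent $1/4$ and the need for $\Delta$.** Let $Y$ and $g$ be as just described, with $X'$ uniform on $[0,1]$ and independent of $Y$. Let $\mathcal U$ consist of the functions with finite support and values in $[-1,1]$. Put $a=n^{-1/4}\le1/4$ and $\psi(z)=\max(z/2,2z)$. For $|t|\le1$, put $v_t=1/2+at$ and

$$\phi(v,t)=\max\Big\{0,\ \psi(v-v_t)+\frac{1+t}{16},\ \psi(-v-v_t)+\frac{1-t}{16}\Big\}.$$

This function is jointly convex and $\phi(0,t)=0$. Therefore

$$\mathrm{pen}(u)=\min_{|t|\le1}\Big\{nat+\sum_{x'\in[0,1]}\phi(u(x'),t)\Big\}$$

is finite and convex. Use it in R-1.

Fix $t$ and $y=\pm1$. Since $2(1-v_t)\in[1/2,2]$, the function $(y-v)^2+\phi(v,t)$ is minimized at $v=yv_t$, with value $(1-v_t)^2+(1+yt)/16$. The remaining criterion in $t$ is, up to a constant,

$$n^{1/2}t^2+\frac t{16}\sum_iY_i .$$

Its minimizer $\hat t$ is $-\sum_iY_i/(32n^{1/2})$, clipped to $[-1,1]$, which has a nondegenerate limit law.

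Since $\mathrm{ASE}=(1/2+a\hat t)^2$, the quantity $E|\mathrm{ASE}-E\,\mathrm{ASE}|$ has exact order $n^{-1/4}$. Thus the order in Theorem 1 is attained. Moreover $\mathrm{ISE}=0$, so $\Delta$ cannot be omitted from (3.1).

## 6. Proofs of Theorems 1 to 5

In Theorems 1 to 4, divide all curves by $b$ and the criterion by $b^2$, so that $b=1$. Subtract $\rho(g,x)$ from the contrast, so that $\rho(g,x)=0$. Write $\tau=\mathrm{MISE}^{1/2}$.

Two published inequalities are used. Let $Z$ be a function of the sample, and let $Z^{(i)}$ be its value when $X_i$ is replaced by an independent copy. Put

$$\mathcal V=\sum_iE\big[(Z^{(i)}-Z)_+^2\mid X_1,\dots,X_n\big].$$

The Efron–Stein inequality bounds $\operatorname{Var}Z$ by $E\mathcal V$. It also bounds it by $\sum_iE(Z-Z_i)^2$, for any $Z_i$ not depending on $X_i$. If $|Z^{(i)}-Z|\le c$ for all $i$, then Theorems 2 and 4 of Boucheron, Bousquet, Lugosi and Massart (2005), applied to $-Z$, give

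$$\|Z-EZ\|_{L^{2q}}\le C_q\big(\|\mathcal V\|_{L^q}^{1/2}+c\big),\qquad q\ge1. \tag{6.1}$$

Put $Q(v)=n\|v\|_n^2$ and $Q'(v)=n\|v\|^2$ in type A, and interchange them in type I. Convexity gives, for $0<t<1$,

$$L(\hat g)\le L(\hat g+t(u-\hat g))\le(1-t)L(\hat g)+tL(u)-t(1-t)Q(u-\hat g).$$

Rearranging, dividing by $t$ and letting $t\downarrow0$ yields

$$L(u)-L(\hat g)\ge Q(u-\hat g). \tag{6.2}$$

Write $a=Q(\hat g-g)$ and $r^2=Q(u-\hat g)$. Then $Q(u-g)\ge a-2ra^{1/2}$ and $2sra^{1/2}\le r^2/2+2s^2a$. So for $s\ge0$,

$$L(u)-L(\hat g)+sQ(u-g)\ge sa-2s^2a+\tfrac12Q(u-\hat g). \tag{6.3}$$

### Proof of Theorem 1

The error is recovered from a difference quotient of minimum values. This device is familiar in statistical mechanics (see Panchenko (2010)) and is related to the argument of Chatterjee (2014). The additional penalty $s^2Q'$ below is what removes the need for a complexity assumption.

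For $0\le s\le1$ define

$$Z_s=\inf_{u\in\mathcal U}\{L(u)+sQ(u-g)+s^2Q'(u-g)\},$$

and put $a'=Q'(\hat g-g)$. Taking $u=\hat g$ gives $Z_s-Z_0\le sa+s^2a'$. Together with (6.3), this shows that for $s>0$,

$$|a-(Z_s-Z_0)/s|\le2s(a+a'). \tag{6.4}$$

If $u$ attains $Z_s$ to within $\eta$, the same two inequalities give

$$\tfrac12Q(u-\hat g)+s^2Q'(u-g)\le2s^2(a+a')+\eta .$$

Consequently $e=u-g$ satisfies

$$n\|e\|_n^2+n\|e\|^2\le C(a+a'+\eta/s^2). \tag{6.5}$$

At this $u$, an observation $x$ contributes $\rho(u,x)+ce(x)^2$ to the criterion, where $c$ is $s$ or $s^2$. By (2.2) and (2.3), the absolute value of this contribution is at most $2|e(x)|+\|e\|\le3$. The bound $3$ holds for every member of $\mathcal U$, so $|Z_s^{(i)}-Z_s|\le6$.

Now use the same $u$ as a competitor after $X_i$ is replaced by a copy $X_i^*$. This gives

$$Z_s^{(i)}-Z_s\le2|e(X_i)|+2|e(X_i^*)|+2\|e\|+\eta .$$

Square the positive part, integrate over $X_i^*$, and sum over $i$. Applying (6.5) and letting $\eta\downarrow0$ gives $\mathcal V\le C(a+a')$. For $s=0$, the same bound follows by taking $u=\hat g$.

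Now (6.1) and (6.4) imply

$$\|a-Ea\|_{L^q}\le4snM_q+C_qs^{-1}(1+nM_q)^{1/2}.$$

Choose $s=(1+nM_q)^{-1/4}$ and note that $a=nR$. ∎

### Proof of Theorem 2

Let $N=n+1$ and $S=(X_1,\dots,X_N)$. Let $S_{-i}$ denote $S$ with $X_i$ deleted, and let $S^{(i)}$ denote $S$ with $X_i$ replaced by an independent copy. Write $\hat g_T$ for the estimator computed from a sample $T$, and set

$$V_i=\hat g_S(X_i)-g(X_i),\qquad A=\sum_{i=1}^NV_i^2,\qquad D_i=\hat g_S(X_i)-\hat g_{S_{-i}}(X_i).$$

Thus $|V_i|\le1$, $|D_i|\le2$ and $ED_i^2=\Delta^2$.

*Step 1: stability at the other observations.* Apply (6.2) to $S$ with $u=\hat g_{S_{-i}}$, and to $S_{-i}$ with $u=\hat g_S$. On adding, the left sides reduce to $\rho(\hat g_{S_{-i}},X_i)-\rho(\hat g_S,X_i)$, which is at most $|D_i|$. Hence

$$\sum_{j\ne i}[\hat g_S(X_j)-\hat g_{S_{-i}}(X_j)]^2\le|D_i|/2. \tag{6.6}$$

For $j\ne i$ put $H_{ij}=\hat g_S(X_j)-\hat g_{S^{(i)}}(X_j)$, and let $R_i=\sum_{j\ne i}H_{ij}^2$. Applying (6.6) to both $S$ and $S^{(i)}$ gives $R_i\le|D_i|+|D_i^*|$, where $D_i^*$ has the law of $D_i$. Therefore

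$$R_i\le4,\qquad ER_i^2\le4\Delta^2,\qquad EH_{12}^2\le4/n. \tag{6.7}$$

*Step 2: a covariance bound.* Let $E_i$ denote integration over $X_i$ alone, and put $\xi_i=V_i^2-E_iV_i^2$. The operators $E_i$ are commuting orthogonal projections. Hence for $i\ne j$,

$$E\xi_i\xi_j=E\big[(V_i^2-E_jV_i^2)(V_j^2-E_iV_j^2)\big]
=E\big[\{V_i^2-(V_i-H_{ji})^2\}\{V_j^2-(V_j-H_{ij})^2\}\big].$$

The second equality holds because the two replacements are independent given $S$.

Covariance expansions of this kind go back to Devroye and Wagner (1979); see also Bousquet and Elisseeff (2002). To obtain a bound relative to the size of the error, the factors are paired crosswise. The last product is at most $P_{ij}P_{ji}$ in absolute value, where

$$P_{ij}=|H_{ij}|\,(2|V_i|+|H_{ji}|).$$

Since $\sum H_{ij}^2H_{ji}^2\le\sum H_{ij}^4\le\sum R_i^2$,

$$\sum_{i\ne j}P_{ij}P_{ji}\le\sum_{i\ne j}P_{ij}^2\le8\sum_iV_i^2R_i+2\sum_iR_i^2 .$$

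Also $E\xi_i^2\le EV_i^2$. By (6.7),

$$E\Big(\sum_i\xi_i\Big)^2\le33\,EA+8N\Delta^2. \tag{6.8}$$

*Step 3: comparison with ISE.* For a sample $T$ of size $n$, let $T+x$ be the sample with $x$ adjoined. Define nonnegative quantities by

$$\Psi(T)^2=\int[\hat g_{T+x}(x)-g(x)]^2dF(x),\qquad \bar\Psi^2=N^{-1}\sum_i\Psi(S_{-i})^2 .$$

Then $E_iV_i^2=\Psi(S_{-i})^2$, so $A/N-\bar\Psi^2=N^{-1}\sum_i\xi_i$.

For $i\ne N$, the samples $S_{-i}$ and $S_{-N}$ differ by one replacement. The triangle inequality in $L^2(F)$ and symmetry give

$$E[\Psi(S_{-i})-\Psi(S_{-N})]^2\le EH_{12}^2\le4/n .$$

By the triangle inequality in $\mathbb R^N$, it follows that $\|\bar\Psi-\Psi(S_{-N})\|_{L^2}\le2n^{-1/2}$. Furthermore, $|\Psi(S_{-N})-\mathrm{ISE}^{1/2}|\le(E_ND_N^2)^{1/2}$. Thus

$$\|\bar\Psi-\mathrm{ISE}^{1/2}\|_{L^2}\le2\omega,\qquad EA/N=E\bar\Psi^2\le(\tau+2\omega)^2. \tag{6.9}$$

*Step 4: conclusion.* By (6.6) with $i=N$,

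$$|A^{1/2}-(n\,\mathrm{ASE})^{1/2}|\le(|D_N|/2+V_N^2)^{1/2}\le2^{1/2}.$$

Hence $|(A/N)^{1/2}-\mathrm{ASE}^{1/2}|\le3n^{-1/2}$. Combining this with (6.8), (6.9) and the Schwarz inequality gives

$$E|\mathrm{ASE}-A/N|+E|A/N-\bar\Psi^2|+E|\bar\Psi^2-\mathrm{ISE}|\le C\omega(\tau+\omega). \tag{6.10}$$

This proves (3.1).

If $\omega\le\tau$, then (3.1) gives $|E\,\mathrm{ASE}-\tau^2|\le C\omega\tau$ and $M_1\le C\tau^2$. Theorem 1 gives $E|\mathrm{ASE}-E\,\mathrm{ASE}|\le Cn^{-1/4}\tau^{3/2}$. Since $n\tau^2\ge1$, these bounds and (3.1) imply (3.2). ∎

### Proof of Theorem 3

Keep the preceding notation, and let $0<s\le1$. Put $\rho_s(u,x)=\rho(u,x)+s[u(x)-g(x)]^2$, which is Lipschitz in $u(x)$ with constant $3$. Let $Z_s(T)$ now denote the minimum of the criterion with contrast $\rho_s$ and sample $T$. Put $G(T)=Z_s(T)-Z_0(T)$.

Clearly $G(S)\le sA$, so (6.3) gives

$$|A-G(S)/s|\le2sA,\qquad \sum_i[\hat g^s_S(X_i)-\hat g_S(X_i)]^2\le4s^2A .$$

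Using each minimizer as a competitor in the other problem,

$$\rho_s(\hat g_S^s,X_i)\le Z_s(S)-Z_s(S_{-i})\le\rho_s(\hat g^s_{S_{-i}},X_i).$$

The same holds at $s=0$. If $D_i^s$ is the analogue of $D_i$ for $\hat g^s$, then

$$|G(S)-G(S_{-i})|\le3|\hat g_S^s(X_i)-\hat g_S(X_i)|+sV_i^2+3|D_i^s|+|D_i| .$$

The Efron–Stein inequality gives $\operatorname{Var}G(S)\le C(s^2EA+N\Delta_*^2)$. Hence

$$E|A-EA|\le C\big[sEA+(EA)^{1/2}+N^{1/2}\Delta_*/s\big].$$

Put $k=1+N^{1/2}\Delta_*$ and choose $s=k/[k+(EA)^{1/2}]$. The right side is then at most $Ck[k+(EA)^{1/2}]$. By (6.9),

$$E|A/N-EA/N|\le C\omega_*(\tau+\omega_*).$$

By (6.10), $A/N$ is within $C\omega_*(\tau+\omega_*)$ of both ASE and ISE in mean. The theorem follows. ∎

### Proof of Theorem 4 and Corollary 1

The following lemma is a variant of the norm comparison in Srebro, Sridharan and Tewari (2010). It is proved in Section 7.

**Lemma 2.** *For any set $\mathcal U$ satisfying (2.2), convex or not, the variable*

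$$W=\sup_{u\in\mathcal U}\big|\,\|u-g\|_n-\|u-g\|\,\big|$$

*satisfies $\|W\|_{L^q}\le C_qJ$ for all $q\ge1$.*

Since $|\mathrm{ASE}^{1/2}-\mathrm{ISE}^{1/2}|\le W$ and $n^{-1}\le J^2\le\tau^2$, the lemma gives

$$ER\le C\tau^2,\qquad M_q\le3\|R\|_{L^q}+C_q\tau^2 .$$

Theorem 1 now yields

$$M_q+\tau^2\le C_q\tau^2+C_q\tau^{1/2}(M_q+\tau^2)^{3/4}.$$

As $M_q$ is finite, it follows that $M_q\le C_q\tau^2$. Therefore

$$\|R-ER\|_{L^q}\le C_qn^{-1/4}\tau^{3/2},\qquad
\|\mathrm{ASE}-\mathrm{ISE}\|_{L^q}\le\|W\|_{L^{2q}}(2M_q)^{1/2}\le C_qJ\tau .$$

The second bound also controls $|ER-\tau^2|$, and Theorem 4 follows.

In Corollary 1, the probability that the supremum exceeds $\eta$ is at most $C_q\eta^{-q}n^{c-\epsilon q/4}$. This is summable for large $q$, so the Borel–Cantelli lemma applies. ∎

### Proof of Theorem 5

Constants may now depend on $b,\sigma_0,\sigma_1$. It suffices to treat large $K$, since otherwise $\Sigma$ may be the whole interval.

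Put $\theta=1/\sigma$ and $e_i=u(X_i')-g(X_i')$. The estimator attains

$$Z(\theta)=\min_{u\in\mathcal U}\Big\{\sum_i(\theta e_i^2-2\zeta_ie_i)+\mathrm{pen}(u)\Big\}.$$

Write $A(\theta)=n\,\mathrm{ASE}(1/\theta)$ and $m(\theta)=EA(\theta)$. Comparing minimizers gives, for $t>0$,

$$A(\theta+t)\le[Z(\theta+t)-Z(\theta)]/t\le A(\theta). \tag{6.11}$$

In particular, $m$ is nonincreasing.

For $\theta\le1+1/\sigma_0$, each summand is at most $C|e_i|$ in absolute value. Use the minimizer as a competitor after one replacement, as in the proof of Theorem 1. The Efron–Stein inequality and Lemma 2 give

$$\operatorname{Var}Z(\theta)\le C[m(\theta)+n\,\mathrm{MISE}(1/\theta)]\le C[m(\theta)+nJ^2]. \tag{6.12}$$

Now let $\sigma\in[\sigma_0,\sigma_1]$ satisfy $\tau^2\ge KJ^2$. By Lemma 2, for large $K$,

$$E|\mathrm{ASE}-\mathrm{ISE}|\le CK^{-1/2}\tau^2,\qquad m(\theta)\ge KnJ^2/4\ge m_0, \tag{6.13}$$

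where $m_0=Kb^2/4\ge1$. Take $t=m(\theta)^{-1/4}$. From (6.11) and (6.12),

$$E|A(\theta)-m(\theta)|\le2[m(\theta)-m(\theta+t)]+Cm(\theta)^{3/4}. \tag{6.14}$$

Put $\eta=K^{-1/8}$, and call such a $\theta$ *exceptional* if $m(\theta+t)<e^{-\eta}m(\theta)$. If $\theta$ is not exceptional, (6.13) and (6.14) give the asserted inequality.

It remains to bound the exceptional set. For $j\ge0$, let $m_j=m_0e^{j\eta}$ and $\theta_j=\sup\{\theta:m(\theta)\ge m_j\}$. Suppose $\theta$ is exceptional and $m_j\le m(\theta)<m_{j+1}$. Then $m(\theta+t)<m_j$, so

$$\theta\le\theta_j\le\theta+m_j^{-1/4}.$$

The exceptional points are thus covered by intervals of total length at most

$$\sum_{j\ge0}m_j^{-1/4}\le Cm_0^{-1/4}/\eta\le CK^{-1/8}.$$

The map $\theta\mapsto1/\theta$ is Lipschitz on $[1/\sigma_1,1/\sigma_0]$, which completes the proof. ∎

## 7. Proofs of Lemmas 1 and 2

Again take $b=1$.

### Proof of Lemma 1

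In the notation of the proof of Theorem 2, it suffices to show that $\sum_iD_i^2\le C$ for every sample. Order the observations by $t(X_i)$ and put $z_i=\hat g_S(X_i)$. Then $z_i$ is nondecreasing and $z_N-z_1\le2$.

Consider the indices with $D_i>0$, and put $l_i=\lceil2/D_i\rceil$. Since $D_i\le2$,

$$2/l_i\le D_i\le4/l_i .$$

The indices with $l_i\ge i$ contribute at most $16\sum_ii^{-2}$ to the sum.

For each remaining $i$, (6.6) provides $j\in\{i-l_i,\dots,i-1\}$ with

$$[z_j-\hat g_{S_{-i}}(X_j)]^2\le D_i/(2l_i)\le D_i^2/4 .$$

Because $\hat g_{S_{-i}}$ is nondecreasing, $z_i-D_i\ge z_j-D_i/2$. Hence

$$z_i-z_{i-l_i}\ge D_i/2\ge1/l_i. \tag{7.1}$$

Examine the windows $I_i=\{i-l_i+1,\dots,i\}$ of these indices in order of increasing length. Select a window if it is disjoint from all windows already selected. Every $I_i$ then meets a selected $I_k$ with $l_k\le l_i$, and consequently $l_i\ge\max(l_k,|i-k|)$. For fixed $k$,

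$$\sum_{i\in\mathbb Z}\max(l_k,|i-k|)^{-2}\le5/l_k .$$

By (7.1) and disjointness,

$$\sum_il_i^{-2}\le5\sum_{k\ \mathrm{selected}}(z_k-z_{k-l_k})\le10 .$$

These indices therefore contribute at most $160$ to $\sum_iD_i^2$. The indices with $D_i<0$ are handled by reversing the order and changing signs. ∎

### Proof of Lemma 2

Let $\|\cdot\|_n^*$ be the empirical norm of an independent second sample. For fixed $e=u-g$ with $\|e\|>0$,

$$E(\|e\|_n^*-\|e\|)^2\le\operatorname{Var}[(\|e\|_n^*)^2]/\|e\|^2\le1/n .$$

The left side is zero if $\|e\|=0$. Jensen's inequality therefore gives

$$\|W\|_{L^q}\le n^{-1/2}+\Big\|\sup_u\big|\|e\|_n-\|e\|_n^*\big|\Big\|_{L^q}.$$

Exchange the $i$th observations of the two samples according to independent random signs $\varepsilon_i$, and condition on the $2n$ points. Let $v\in[-1,1]^{2n}$ be the vector of values of $e$, with Euclidean norm $|v|$. Put

$$\Gamma(v)=\sum_{i=1}^n\varepsilon_i(v_i^2-v_{n+i}^2).$$

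The difference of the two empirical norms is at most $|\Gamma(v)|/(n^{1/2}|v|)$ in absolute value, with $0/0=0$.

Let $r_j=2^{-j}$ and $\mathcal C_0=\{0\}$. For $j\ge1$, take an $r_j$-net of at most $\mathcal N(r_j)$ vectors. Move each coordinate toward zero by $r_j$, stopping at zero, and call the result $\mathcal C_j$. Each $v$ has an approximation $v^j\in\mathcal C_j$ with

$$\|v-v^j\|_\infty\le2r_j,\qquad |v_i^j|\le|v_i|\ \text{ for all }i .$$

Let $\Gamma_j$ be the maximum of $|\Gamma(w)-\Gamma(w')|/(|w|+|w'|)$ over $w\in\mathcal C_j$ and $w'\in\mathcal C_{j-1}$ with $\|w-w'\|_\infty\le6r_j$. Each ratio is the absolute value of a sum of random signs whose coefficient vector has norm at most $Cr_j$. There are at most $\mathcal N(r_j)^2$ ratios, so Hoeffding's inequality gives

$$\|\Gamma_j\|_{L^q}\le C_qr_j\big(1+[\log\mathcal N(r_j)]^{1/2}\big).$$

For any $k\ge0$, the Schwarz inequality gives $|\Gamma(v)-\Gamma(v^k)|\le4r_k(2n)^{1/2}|v|$. Telescoping along $v^0,\dots,v^k$,

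$$\sup_v\frac{|\Gamma(v)|}{n^{1/2}|v|}\le6r_k+2n^{-1/2}\sum_{j=1}^k\Gamma_j .$$

Given $\alpha\in(0,1]$, choose the largest $k\ge0$ with $r_{k+1}\ge\alpha$, or $k=0$ if there is none. Then $r_k<4\alpha$ and

$$\sum_{j=1}^kr_j[\log\mathcal N(r_j)]^{1/2}\le2\int_\alpha^1[\log\mathcal N(r)]^{1/2}dr .$$

Taking the infimum over $\alpha$ proves the lemma. ∎
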